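# On the radius update in nonmonotone trust-region methods with isotropic gradient noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amini and Rashidi proposed to accept trust-region steps by a nonmonotone ratio, but to update the radius by the monotone ratio or by a hybrid rule. We ask what this change costs when the gradient is noisy. The objective is smooth, bounded below and evaluated exactly. Each iteration uses one gradient sample, whose error is isotropic in a possibly random $\nu$-dimensional subspace, has typical size $\sigma$, and is not concentrated at zero. The error need not have a mean. Suppose that the acceptance threshold satisfies $\mu_1\le 1/4$ and $2\mu_1(\nu-1)>1$, and that the Zhang–Hager reference value starts above $f(x_0)$. We prove that, with bounded model Hessians, standard subproblem solvers and a memory of order $\sigma^2/\varepsilon^2$, the classical nonmonotone radius rule reaches a gradient of norm at most $\varepsilon$ in $O(\varepsilon^{-4})$ expected iterations. This order of memory is necessary, and the method can fail for every memory when $2\mu_1(\nu-1)<1$. The monotone radius rule can stall at the noise level whatever the memory, and so can the hybrid rule when the norm of the error is bounded away from zero.

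*Keywords*: Unconstrained optimization, trust-region radius, nonmonotone technique, noisy gradient, complexity.

*AMS Subject Classification*: 90C30, 90C15, 65K05.

## 1 Introduction

A trust-region method compares the actual reduction of the objective with the reduction predicted by a model. The resulting ratio decides whether the step is taken and how large the next region is. Nonmonotone methods, which go back to Grippo et al. in [11], measure the actual reduction from a reference value built from earlier function values. Zhang and Hager in [20] took a weighted average as the reference, and Mo et al. in [15] brought this average into the trust-region framework.

Amini and Rashidi in [2] observed that the nonmonotone ratio tends to inflate the radius. They kept it for acceptance only, and updated the radius by the monotone ratio or by a hybrid rule governed by a counter. Their experiments with exact gradients support this choice. Here we ask whether the inflation they remove does anything useful. We show that it does: it lets the method work far below the noise level of the gradient.

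The usual theory of ratio tests requires the gradient error to be small compared with the gradient or the radius. Carter in [6] imposed this at every iteration. Bandeira et al. in [3] and Gratton et al. in [10] imposed it with a sufficiently large probability. For an error of fixed size $\sigma$, Sun and Nocedal in [18] and Cao et al. in [5] analyzed relaxed ratios and obtained gradient norms down to a level at least proportional to $\sigma$. The nonmonotone method of Krejić et al. in [14] controls the error by additional sampling and adaptive sample sizes. See [4] for a survey of noisy oracles, [8] for nonmonotone stochastic direct search, and [17] for a general study of radius rules.

Methods whose step sizes do not come from a ratio test can pass below the noise level. Examples are stochastic gradient descent [9], AdaGrad [19], the trust-region-like method of [7], and nonlinear gradient methods under symmetric noise [12]. We know of no such result for a radius governed by the classical ratio test, with one sample of fixed accuracy per iteration.

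We prove such a result for exact function values and the isotropic errors described in the abstract. The precise assumptions are (H1)–(H5) in Section 3. Write $N=1/(1-\eta)$ for the memory of the Zhang–Hager average with weight $\eta$.

* If $\mu_1\le1/4$, $2\mu_1(\nu-1)>1$ and the reference starts above $f(x_0)$, the nonmonotone radius rule reaches gradients of order $\sigma/\sqrt N$. A universal increasing sequence of weights gives the rate $K^{-1/4}$ in probability after $K$ iterations, with no knowledge of $\sigma$ or of the Lipschitz constant (Theorem 1 and Corollary 1).
* From a small radius and a gradient below a fixed fraction of the noise level, the monotone rule stalls with high probability, for every objective and every memory. The hybrid rule does the same if the norm of the error is bounded away from zero (Theorem 2).
* The order $\sigma/\sqrt N$ cannot be improved (Theorem 3). If $2\mu_1(\nu-1)<1$, an error whose scale depends on the past makes the nonmonotone rule stall for every choice of weights (Theorem 4).

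For the value $\mu_1=0.05$ used in [2], the guarantee holds for $\nu\ge12$ and fails for $2\le\nu\le10$.

The proof treats the gap between the reference and the current value as a gambler's capital. The nonmonotone rule stakes a fraction of this capital on each noisy direction, and we estimate the growth of its logarithm. This criterion is due to Kelly [13], and Orabona and Pál in [16] used betting to design step sizes. Here the betting is already present in the classical algorithm.

Section 2 states the algorithm and the three radius rules. Section 3 proves the convergence results. Section 4 gives the negative results, and Section 5 concludes.

## 2 Algorithmic framework

We minimize $f:\mathbb R^n\to\mathbb R$. Put $f_k=f(x_k)$ and $h_k=\nabla f(x_k)$. The algorithm sees only $g_k=h_k+z_k$, where $z_k$ is a random error. A trial step $d_k$ approximately solves

$$\text{Minimize } m_k(d)=f_k+g_k^Td+\tfrac12d^TB_kd\quad\text{subject to }\|d\|\le\Delta_k. \tag{1}$$

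Let $\mathrm{Ared}_k=f_k-f(x_k+d_k)$ and $\mathrm{Pred}_k=m_k(0)-m_k(d_k)$. The monotone and nonmonotone ratios are

$$\rho_k=\frac{\mathrm{Ared}_k}{\mathrm{Pred}_k},\qquad \hat\rho_k=\frac{C_k-f(x_k+d_k)}{\mathrm{Pred}_k}.$$

For given weights $\eta_k\in(0,1]$, the reference values of [20] are

$$Q_0=1,\qquad Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=\frac{\eta_kQ_kC_k+f_{k+1}}{Q_{k+1}}. \tag{2}$$

A ratio $\varrho$ determines the next radius through

$$\Delta_{k+1}=\begin{cases}\min\{\Delta_{\max},\max\{\Delta_k,\gamma_2\|d_k\|\}\},&\varrho\ge\mu_2,\\ \Delta_k,&\mu_1\le\varrho<\mu_2,\\ \gamma_1\|d_k\|,&\varrho<\mu_1.\end{cases} \tag{3}$$

We compare three rules.

* The **nonmonotone rule** is the classical choice $\varrho=\hat\rho_k$.
* The **monotone rule**, from Algorithm 1 of [2], takes $\varrho=\rho_k$.
* The **hybrid rule**, from Algorithm 2 of [2], counts the iterations with $\rho_k\ge\mu_2$ since the last reduction of the radius. It takes $\varrho=\hat\rho_k$ if this count has reached a given integer $\mathscr I\ge1$ and $\hat\rho_k\ge\mu_2$. Otherwise it takes $\varrho=\rho_k$.

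**Algorithm 1: Nonmonotone trust-region framework with a noisy gradient**

**Input:** $x_0$, $C_0>f(x_0)$, $0<\Delta_0\le\Delta_{\max}$, $0<\mu_1<\mu_2<1$, $0<\gamma_1<1<\gamma_2$, the weights $\eta_k$, and a radius rule.

**For** $k=0,1,\dots$

* **Step 1.** Draw $g_k$, choose a symmetric $B_k$, and compute $d_k$ from (1).
* **Step 2.** Evaluate $f(x_k+d_k)$, $\rho_k$ and $\hat\rho_k$.
* **Step 3.** Set $x_{k+1}=x_k+d_k$ if $\hat\rho_k\ge\mu_1$, and $x_{k+1}=x_k$ otherwise.
* **Step 4.** Update the radius by (3) and the reference by (2).

**Remark 1.** Algorithm 1 differs from the deterministic scheme in three details. Every trial counts as an iteration, with a new sample and an update of the average. The radius is capped, as is usual with random models [3]; we allow $\Delta_{\max}=\infty$ when all $B_k$ vanish. Finally, we take $C_0>f_0$ in place of $C_0=f_0$, because otherwise strong noise can prevent any step from being accepted.

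**Definition 1.** Iteration $k$ is *successful* if $\hat\rho_k\ge\mu_1$, and we denote this event by $S_k$. It is *very successful* if $\hat\rho_k\ge\mu_2$. The *credit* is $W_k=C_k-f_k$. We also put

$$u_k=\frac{W_k}{\Delta_k},\qquad r_k=\|g_k\|,\qquad a_k=\frac{h_k^Tg_k}{r_k},\qquad X_k=\log\frac{C_k-f_{k+1}}{W_k}.$$

Thus $X_k=0$ at an unsuccessful iteration. Since predicted reductions are positive, induction and (2) give $W_k>0$ and

$$W_{k+1}=\frac{\eta_kQ_k}{Q_{k+1}}\,W_ke^{X_k},\qquad C_k-C_{k+1}=\frac{C_k-f_{k+1}}{Q_{k+1}}>0. \tag{4}$$

**Example 1.** Let $f(x)=h^Tx$ on $\mathbb R^\nu$, let $B_k=0$, and let $z_k$ be uniform on the sphere of radius $s$. Omitting $k$, we have $\rho=a/r$ and $\hat\rho=(u+a)/r$. A successful step has $X=\log(1+a/u)$. Put $\theta=\|h\|/s$, and let $t$ be the cosine of the angle between $h$ and $z$. Then

$$\frac as=\frac{\theta t+\theta^2}{\sqrt{1+2\theta t+\theta^2}}=\theta t+\theta^2(1-t^2)+O(\theta^3).$$

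Since $\mathbb Et=0$ and $\mathbb Et^2=1/\nu$, for $u=ms$ with $m>0$ fixed we obtain

$$\mathbb E\log\Big(1+\frac au\Big)=\frac{2m(\nu-1)-1}{2\nu m^2}\,\theta^2+O(\theta^3). \tag{5}$$

For small $\theta$ the monotone ratio is almost zero, whereas $\hat\rho$ is close to $m$. Accepted steps have $m\gtrsim\mu_1$, so (5) suggests that the credit can grow when $2\mu_1(\nu-1)>1$. The next section establishes this for nonlinear functions and for every signal-to-noise ratio.

## 3 Global convergence properties

Let $\mathbb E_k$ and $\mathbb P_k$ denote expectation and probability given everything that precedes the drawing of $z_k$. We use the following assumptions.

**(H1)** The function $f$ is bounded below, and $\nabla f$ is Lipschitz with constant $L>0$. We put $F=C_0-\inf f$.

**(H2)** $\|B_k\|\le\kappa$ for all $k$. If $\kappa>0$, then $\Delta_{\max}<\infty$. If $\kappa=0$, we read $\kappa\Delta_{\max}$ as $0$.

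**(H3)** The step $d_k$ reduces the model at least as much as the Cauchy point, and

$$\Big\|d_k+\Delta_k\frac{g_k}{r_k}\Big\|\le\frac{2\kappa\Delta_k^2}{r_k}.$$

**(H4)** There is an integer $\nu\ge2$ such that $z_k$ is generated as follows. A number $s_k>0$ and a $\nu$-dimensional subspace $E_k$ are drawn from a law that may depend on the past. Then $z_k$ is uniform on $\{z\in E_k:\|z\|=s_k\}$. For some constants $\sigma,\sigma_->0$ and $p$,

$$\mathbb P_k(s_k\le\sigma)\ge p>\frac{\log(1/\gamma_1)}{\log(\gamma_2/\gamma_1)},\qquad \mathbb E_k\frac1{s_k}\le\frac1{\sigma_-}.$$

**(H5)** $\mu_1\le1/4$ and $2\mu_1(\nu-1)>1$.

The standard solvers satisfy (H3). Its inequality is trivial if $\kappa\Delta_k\ge r_k$. Otherwise the Cauchy, dogleg and Steihaug–Toint steps all equal $-\Delta_kg_k/r_k$. The exact solution then has length $\Delta_k$ and direction $-(g_k+B_kd_k)$, and (H3) follows from

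$$\Big\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\Big\|\le\frac{2\|x-y\|}{\|y\|}. \tag{6}$$

The matrix $B_k$ may depend on $z_k$.

Assumption (H4) covers isotropic Gaussian and multivariate Cauchy errors, with $\nu=n$. Its structural part also allows errors made of blocks of dimension at least $\nu$, with arbitrary block norms $t_j$ and, given these norms, independent uniform directions. Such an error can be written as $\sum_jt_jU_j\omega$, where $\omega$ is uniform on the unit sphere of $\mathbb R^\nu$ and the $U_j$ are independent uniformly random isometries into the blocks. The condition on $p$ only specifies which quantile of $\|z_k\|$ is called $\sigma$. It does not ask the model to be accurate with any probability.

In this section Algorithm 1 uses the nonmonotone rule. We abbreviate

$$\mu=\mu_1,\qquad q=\frac1\mu,\qquad \chi=1-\frac{q}{2(\nu-1)},\qquad M=\frac{L+\kappa}{\sigma_-}+\frac1{\Delta_{\max}}.$$

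Under (H5) we have $q\ge4$ and $\nu\ge4$. Since $\nu$ is an integer, $\chi$ is at least a positive number that depends only on $\mu_1$. The letter $c$ denotes positive constants, possibly different at each occurrence, that depend only on $\mu_1,\mu_2,\gamma_1,\gamma_2$ and $p$.

All second-order effects will be measured by

$$\zeta_k=\frac{(L+\kappa)\Delta_k(r_k+\|h_k\|)}{r_k^2}.$$

We omit the index $k$ when discussing a single iteration.

**Lemma 1.** *Suppose that (H1)–(H3) hold and $g\ne0$. Then*

$$\frac{\Delta r}{1+2\kappa\Delta/r}\le\mathrm{Pred}\le\Big(1+\frac\zeta2\Big)r\|d\|,\qquad|\mathrm{Ared}-\Delta a|\le2\zeta\Delta r,\qquad\|d\|\ge\Delta e^{-3\zeta}. \tag{7}$$

*If also $\mu\le1/4$, a successful iteration satisfies*

$$X\ge\log\frac{\max\{u+a,\mu r\}}u-3q\zeta,\qquad u+a-\mu r\ge-3\zeta r, \tag{8}$$

*and an unsuccessful iteration satisfies*

$$u+a-\mu r<3\zeta r. \tag{9}$$

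*Proof.* Put $x=\kappa\Delta/r\le\zeta$. The Cauchy decrease is at least $\Delta r(1-x/2)$ if $x\le1$, and at least $\Delta r/(2x)$ if $x>1$. Both quantities are at least $\Delta r/(1+2x)$. The upper bound follows from $\mathrm{Pred}\le r\|d\|+\kappa\|d\|^2/2$. Together these bounds give the estimate of $\|d\|$. By (H1) and (H3),

$$|\mathrm{Ared}-\Delta a|\le\frac{L\Delta^2}2+\frac{2\kappa\Delta^2\|h\|}r\le2\zeta\Delta r.$$

Now let $u^+=(W+\mathrm{Ared})/\Delta$, so that $|u^+-u-a|\le2\zeta r$. At a successful iteration $u^+\ge\mu r/(1+2\zeta)$. This gives the second part of (8), and also

$$\max\{u+a,\mu r\}\le u^+(1+2\zeta)(1+2q\zeta)\le u^+e^{3q\zeta}.$$

Since $X=\log(u^+/u)$, the first part follows. At an unsuccessful iteration $u^+<\mu r(1+\zeta/2)$, which gives (9). □

The dimension enters through two classical identities on the sphere: Newton's shell theorem and the normalization of the hyperbolic Poisson kernel (see [1]). In Lemmas 2 and 4, $\mathbb E$ and $\mathbb P$ are conditional on the past and on $(s_k,E_k)$. Put

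$$D=s^2-\|h\|^2,\qquad\text{so that}\qquad a=\frac{r^2-D}{2r}. \tag{10}$$

**Lemma 2.** *Suppose that (H4) and (H5) hold. Then $\mathbb Er^{-2}\le s^{-2}$, and hence*

$$\mathbb E_kr_k^{-1}\le1/\sigma_-,\qquad \mathbb E_k\zeta_k\le3M\Delta_k. \tag{11}$$

*If $D>0$, the variable $Z=(\sqrt D/r)^q$ satisfies, for every $\delta\in(0,1]$,*

$$\mathbb E(1-Z)\ge\chi\frac{\|h\|^2}{s^2},\qquad \mathbb E(Z-1)^+\le\delta+\frac2{\chi\delta}\,\mathbb E(1-Z). \tag{12}$$

*Proof.* Write $z=s\omega$, and let $-s\xi$ be the projection of $h$ onto $E_k$. Then $r\ge s\|\omega-\xi\|$ and $D\le s^2(1-\|\xi\|^2)$.

Newton's theorem gives $\mathbb E\|\omega-\xi\|^{2-\nu}=\max\{1,\|\xi\|\}^{2-\nu}\le1$. Since $\nu-2\ge2$, Jensen's inequality yields $\mathbb Er^{-2}\le s^{-2}$ and $\mathbb Er^{-1}\le s^{-1}$. With $\|h\|\le r+s$, this proves (11).

Let $D>0$, so that $\|\xi\|<1$. The map

$$\omega\mapsto\xi-(1-\|\xi\|^2)\frac{\omega-\xi}{\|\omega-\xi\|^2}$$

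exchanges the endpoints of each chord through $\xi$. It is a conformal bijection of the unit sphere of $E_k$, with scale factor $(1-\|\xi\|^2)/\|\omega-\xi\|^2$. Its Jacobian has mean one, and so

$$\mathbb E(D/r^2)^{\nu-1}\le1. \tag{13}$$

We also have $\mathbb E(D/r^2)\le D/s^2$. Write $q/2=\alpha+(1-\alpha)(\nu-1)$, where $\alpha=(\nu-1-q/2)/(\nu-2)\in[\chi,1]$. Hölder's inequality gives

$$\mathbb EZ\le(D/s^2)^\alpha\le(1-\|h\|^2/s^2)^\chi\le1-\chi\|h\|^2/s^2.$$

For the second part of (12), put $\beta=1/(1-\chi)$ and $\psi(Z)=(Z^\beta-1)/\beta-(Z-1)\ge0$. Inequality (13) says that $\mathbb EZ^\beta\le1$, so $\mathbb E\psi(Z)\le\mathbb E(1-Z)$. Since $\beta-1\ge\chi$, for $Z\ge1+\delta$ we have

$$\psi(Z)=\int_1^Z(t^{\beta-1}-1)\,dt\ge\chi\log(1+\delta)\,(Z-1-\delta)\ge\frac{\chi\delta}2(Z-1-\delta).$$

Thus $(Z-1)^+\le\delta+2\psi(Z)/(\chi\delta)$ for all $Z>0$, and we take expectations. □

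The next inequality links the logarithm in (8) to the variable $Z$.

**Lemma 3.** *Let $q\ge4$ and $v\ge1/q$. For every real $y$,*

$$\varphi(y):=\log\frac{\max\{v+\sinh y,\ e^y/q\}}v\ \ge\ \frac{1-e^{-qy}}{qv}.$$

*For $y\ge0$, the same lower bound holds for $\log(1+v^{-1}\sinh y)$.*

*Proof.* All three functions vanish at $0$, and the right-hand side has derivative $e^{-qy}/v$.

For $y\ge0$ we have $1+v^{-1}\sinh y\le(1+qy)\cosh y\le e^{qy}\cosh y$. Therefore $\cosh y/(v+\sinh y)\ge e^{-qy}/v$, and integration proves both claims for $y\ge0$.

For $y=-w<0$, it suffices to show that $\varphi'(y)\le e^{qw}/v$ almost everywhere, because $\varphi$ is locally Lipschitz.

**Case 1.** $v-\sinh w<e^{-w}/q$. Then $\varphi'(y)=1$ and $v\le e^w\le e^{qw}$.

**Case 2.** $v-\sinh w\ge e^{-w}/q$. Put $x=e^{2w}-1$. Then

$$v\varphi'(y)=\cosh w\Big(1+\frac{\sinh w}{v-\sinh w}\Big)\le\Big(1+\frac{qx}2\Big)\cosh w.$$

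Moreover,

$$(\cosh w-1)\Big(1+\frac{qx}2\Big)\le\frac{(e^w-1)^2}{2e^w}\cdot\frac q2e^{2w}\le\Big(\frac{qx}4\Big)^2.$$

Hence $v\varphi'(y)\le(1+qx/4)^2\le(1+x)^{q/2}=e^{qw}$, by Bernoulli's inequality. □

We now prove the main estimate. Up to second-order terms, a step does not decrease the logarithm of the credit on average, and it increases it in proportion to the probability of success. Define

$$Y_k=X_k+7q\zeta_k,\qquad \lambda_k=\min\Big\{\frac1{20},\ \frac{\chi\mu^2\|h_k\|^2}{10u_k^2}\Big\},$$

and write $Y^-=\max\{-Y,0\}$.

**Lemma 4.** *Suppose that (H1)–(H5) hold. Then, for every $\delta\in(0,1]$,*

$$\mathbb E_kY_k\ge\lambda_k\mathbb P_k(S_k),\qquad \mathbb E_kY_k^-\le\min\Big\{1,\ \delta+\frac2{\chi\delta}\,\mathbb E_kY_k\Big\}. \tag{14}$$

*Proof.* It suffices to prove these inequalities given $(s_k,E_k)$. We first derive pointwise bounds. When $D>0$, put

$$r=\sqrt D\,e^y,\qquad \ell=\max\{0,\log(\mu\sqrt D/u)\}.$$

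Then $a=\sqrt D\sinh y$ by (10), and $Z=e^{-qy}$. Since $|e^y-1|\le2|\sinh y|$ and $\mu\le1/4$,

$$\mu|r-\sqrt D|\le|a|/2. \tag{15}$$

Consider an unsuccessful iteration with $y>0$. Here $u\ge\mu\sqrt D-\mu\ell r$, so (9) and (15) give $a/2<(3\zeta+\mu\ell)r$. Also, $1-Z\le(q/2)(1-e^{-2y})=qa/r$. Therefore

$$1-Z\le6q\zeta+2\ell\le Y+2\ell\quad\text{at an unsuccessful iteration}. \tag{16}$$

This holds for $y\le0$ too, because then $Z\ge1$.

**Case 1.** $D>0$ and $u\ge\mu\sqrt D$. Put

$$T=\frac{\mu\sqrt D}u(1-Z).$$

At a successful iteration, (8) and Lemma 3 with $v=u/\sqrt D$ give $Y\ge T$. At an unsuccessful one, $Y\ge T$ follows from $Y\ge0$ and (16) with $\ell=0$.

**Case 2.** $D>0$ and $u<\mu\sqrt D$. Put $T=0$. We claim that

$$Y\ge\ell\,\mathbf 1_S\qquad\text{and}\qquad Y\ge1-Z-2\ell. \tag{17}$$

At an unsuccessful iteration these follow from $Y\ge0$ and (16). At a successful one, (8) gives $Y\ge\ell+y+4q\zeta$.

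If $y<0$, then (8) and (15) give $-3\zeta r\le u+a-\mu r\le a/2$. Hence $|y|\le|a|/r\le6\zeta$, so $Y\ge\ell$. The second claim holds because its right-hand side is negative.

If $y\ge0$, the first claim is immediate. The second follows from $Y\ge\log(1+a/u)\ge\log(1+q\sinh y)\ge1-Z$, where the last step is Lemma 3 with $v=1/q$.

**Case 3.** $D\le0$. Put $T=0$. Here $a\ge0$, so $Y\ge0$ by (8).

In all three cases $Y\ge T$ and $\mathbb ET\ge0$. In Case 1 we have $\mu\sqrt D/u\le1$, so (12) gives $\mathbb ET^-\le\mathbb EZ\le1$ and $\mathbb ET^-\le\delta+2\mathbb ET/(\chi\delta)$. In the other cases $Y^-=0$. This proves the second inequality of (14). For the first, we distinguish a weak signal from a strong one.

*Weak signal: $3s^2>5\|h\|^2$.* Now $D>2s^2/5$, so (12) gives $\mathbb E(1-Z)\ge2\chi\|h\|^2/(5D)$. In Case 1,

$$\mathbb EY\ge\Big(\frac{\mu\sqrt D}u\Big)^2\frac{2\chi\|h\|^2}{5D}\ge4\lambda.$$

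In Case 2 with $\ell\ge\lambda$, the first part of (17) gives $\mathbb EY\ge\lambda\mathbb P(S)$. In Case 2 with $\ell<\lambda$, we use $1/D=\mu^2e^{-2\ell}/u^2$ and the second part of (17) to get

$$\mathbb EY\ge4\lambda e^{-2\lambda}-2\lambda\ge\lambda.$$

*Strong signal: $3s^2\le5\|h\|^2$.* The event $h^Tz\ge0$ has probability at least $1/2$. On this event $r^2\ge s^2+\|h\|^2\ge4D$, and so $a\ge3r/8\ge3\|h\|/8$. With $x=a/u$ we have $T\le\min\{1,x/3\}$, since in Case 1 $\mu\sqrt D\le r/8\le a/3$. If the iteration is successful, then

$$Y-T\ge\log(1+x)-\min\{1,x/3\}\ge\tfrac18\min\{1,x\}.$$

The last step uses $\log(1+x)\ge\min\{1,x/3\}\log4$. If the iteration is unsuccessful, (9) gives $\zeta>1/24$, and so $Y>7/6\ge T+1/8$. Consequently,

$$\mathbb EY\ge\frac1{16}\min\Big\{1,\frac{3\|h\|}{8u}\Big\}\ge\lambda.$$

Here we used $\lambda\le1/20$ and $\lambda\le\|h\|/(56u)$. The latter holds because $\lambda$ is at most the geometric mean of the two terms that define it. □

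The second-order terms are controlled by the sum of the radii. Put

$$\bar Q_K=\max_{k\le K}Q_k,\qquad s_*=\frac{(1-\gamma_1)\sigma_-}{2\gamma_2}.$$

**Lemma 5.** *Suppose that (H1)–(H5) hold. Then*

$$\mathbb E\sum_{k<K}\Delta_k\le c\Big[\Delta_0+\Big(1+\frac{\kappa\Delta_{\max}}{\sigma_-}\Big)\frac{F\bar Q_K}{\sigma_-}\Big].$$

*Proof.* By (3), $\Delta_{k+1}\le\gamma_1\Delta_k+\gamma_2\Delta_k\mathbf 1_{S_k}$. Summation gives

$$(1-\gamma_1)\sum_{k<K}\Delta_k\le\Delta_0+\gamma_2\sum_{k<K}\Delta_k\mathbf 1_{\{r_k<s_*\}}+\gamma_2\sum_{k<K}\Delta_k\mathbf 1_{S_k\cap\{r_k\ge s_*\}}.$$

By (11), $\gamma_2\mathbb P_k(r_k<s_*)\le(1-\gamma_1)/2$. In expectation, the middle term is therefore at most half of the left-hand side, which is finite. For an index counted in the last sum, (7) and (4) give

$$\frac{\mu s_*\Delta_k}{1+2\kappa\Delta_{\max}/s_*}\le\mu\,\mathrm{Pred}_k\le C_k-f_{k+1}\le\bar Q_K(C_k-C_{k+1}).$$

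The differences $C_k-C_{k+1}$ are positive and sum to at most $F$. □

The gain $\lambda_k\mathbb P_k(S_k)$ in Lemma 4 can be small if $u_k$ is very large or very small. The next lemma shows that the nonmonotone rule pulls $u_k$ back toward the noise level. Let

$$b_1=\log\frac1{\gamma_1},\qquad b_2=\log\gamma_2,\qquad b=\min\{1,\ b_1,\ pb_2-(1-p)b_1\}>0,$$

$$U=\frac{\gamma_2\sigma}{\gamma_1},\qquad V_k=\Big|\log\frac{\gamma_1W_k}{\sigma\Delta_k}\Big|,\qquad J_k=\Big|\log\frac{\gamma_1W_k}{\sigma\Delta_{k+1}}\Big|-V_k.$$

**Lemma 6.** *Suppose that (H1)–(H5) hold. Then*

$$\mathbb E_kJ_k\le-b+c\,\mathbf 1_{\{u_k\le U\}}\mathbb P_k(S_k)+cM\Delta_k.$$

*Proof.* Put $t=\log(\Delta_{k+1}/\Delta_k)$, so that $J\le|t|$. By (3) and (7):

* an unsuccessful iteration has $-b_1-3\zeta\le t\le-b_1$;
* a successful iteration has $0\le t\le b_2$;
* a very successful iteration has $t\ge b_2-3\zeta-\gamma_2\Delta/\Delta_{\max}$.

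We always have $a=r-z^Tg/r\ge r-s$. If $s\le\sigma\le u$, it follows that $u+a\ge r$. If moreover $\zeta\le(1-\mu_2)/3$, then (7) gives $\hat\rho\ge(1-2\zeta)/(1+\zeta/2)\ge\mu_2$. By (11) and Markov's inequality,

$$\mathbb P_k(\hat\rho_k\ge\mu_2)\ge p-cM\Delta_k\qquad\text{whenever }u_k\ge\sigma. \tag{18}$$

**Case 1.** $u<\sigma$. The logarithm in $V_k$ is below $-b_1$. Thus $J\le-b_1+3\zeta$ at an unsuccessful iteration, and $J\le b_2$ at a successful one. Hence $\mathbb E_kJ\le-b_1+(b_1+b_2)\mathbb P_k(S)+cM\Delta$.

**Case 2.** $\sigma\le u\le U$. Here $\mathbb E_kJ\le b_1+b_2+cM\Delta$. By (18), $b_1+b_2+b\le c\,\mathbb P_k(S)+cM\Delta$, which gives the claim.

**Case 3.** $u>U$. The logarithm in $V_k$ exceeds $b_2$, so $J=-t$. By (18), $\mathbb E_kJ\le b_1-(b_1+b_2)p+cM\Delta\le-b+cM\Delta$. □

We can now state the main result. Let $\tau_\varepsilon=\inf\{k:\|\nabla f(x_k)\|\le\varepsilon\}$, and put

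$$H_0=1+M\Delta_0+\Big|\log\frac{W_0}{\sigma\Delta_0}\Big|+\log\frac F{W_0},\qquad H_1=\Big(1+\frac{\kappa\Delta_{\max}}{\sigma_-}\Big)\frac{MF}{\sigma_-}.$$

**Theorem 1.** *Suppose that (H1)–(H5) hold and Algorithm 1 uses the nonmonotone rule. There is a constant $c_*\ge1$, depending only on $\mu_1,\mu_2,\gamma_1,\gamma_2$ and $p$, with the following property. For every $\varepsilon\in(0,\sigma]$ and $K\ge1$, the time $\tau=\min\{\tau_\varepsilon,K\}$ satisfies*

$$\mathbb E\tau\le c_*\frac{\sigma^2}{\varepsilon^2}\Big[H_0+H_1\bar Q_K+\log\bar Q_K+\mathbb E\sum_{k<\tau}\log\frac1{\eta_k}\Big]. \tag{19}$$

*Proof.* Put $\vartheta_k=\log\big(Q_{k+1}/(\eta_kQ_k)\big)>0$. By (4),

$$\log\frac{W_{k+1}}{W_k}=X_k-\vartheta_k,\qquad V_{k+1}-V_k\le J_k+|X_k|+\vartheta_k. \tag{20}$$

These variables are integrable. Indeed, $W_k\le F$ and $\Delta_k\le\gamma_2^k\Delta_0$, while (7), (11) and (14) bound the expected decrements of $\log W_k$ and $\log\Delta_k$.

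Let $k<\tau$, so that $\|h_k\|>\varepsilon$. If $u_k\le U$, then $1/\lambda_k\le c\sigma^2/\varepsilon^2$. Since $\mathbb E_kY_k\ge0$ in every state, Lemma 4 gives

$$\mathbf 1_{\{u_k\le U\}}\mathbb P_k(S_k)\le c\frac{\sigma^2}{\varepsilon^2}\,\mathbb E_kY_k.$$

Also $|X_k|\le Y_k+2Y_k^-+7q\zeta_k$. Lemma 4 with $\delta=b/4$ therefore gives

$$\mathbb E_k|X_k|\le\frac b2+c\,\mathbb E_kY_k+cM\Delta_k.$$

Insert these two bounds and Lemma 6 into (20). For a number $\Lambda=c\sigma^2/\varepsilon^2\ge1$ we obtain

$$\mathbb E_k(V_{k+1}-V_k)\le-\frac b2+\Lambda\,\mathbb E_kY_k+cM\Delta_k+\vartheta_k.$$

Now express $Y_k$ through the first identity in (20), and use (11):

$$\frac b2\le\mathbb E_k\Big[V_k-V_{k+1}+\Lambda\log\frac{W_{k+1}}{W_k}\Big]+2\Lambda\vartheta_k+c\Lambda M\Delta_k.$$

The event $\{k<\tau\}$ is determined before $z_k$ is drawn. Summing over $k<\tau$ and taking expectations yields

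$$\frac b2\,\mathbb E\tau\le V_0+\Lambda\log\frac F{W_0}+2\Lambda\,\mathbb E\sum_{k<\tau}\vartheta_k+c\Lambda M\,\mathbb E\sum_{k<K}\Delta_k.$$

Finally, $\sum_{k<\tau}\vartheta_k=\log Q_\tau+\sum_{k<\tau}\log(1/\eta_k)$. Lemma 5 now gives (19). □

**Corollary 1.** *Under the assumptions of Theorem 1, let $0<\varepsilon\le\sigma$.*

*(a) If $\eta_k\equiv1-1/N$ with $N\ge4c_*\sigma^2/\varepsilon^2$, then*

$$\mathbb E\tau_\varepsilon\le2c_*\frac{\sigma^2}{\varepsilon^2}\,(H_0+H_1N+\log N).$$

*In particular, $N=4c_*\sigma^2/\varepsilon^2$ gives $\mathbb E\tau_\varepsilon=O(\varepsilon^{-4})$.*

*(b) If $\eta_k=1-(k+2)^{-1/2}$, then for every $K\ge1$,*

$$\mathbb P\Big(\min_{k<K}\|\nabla f(x_k)\|>\varepsilon\Big)\le c\,(H_0+H_1)\frac{\sigma^2}{\varepsilon^2\sqrt K}.$$

*In particular, $\inf_k\|\nabla f(x_k)\|=0$ almost surely.*

*Proof.* In (a), $\bar Q_K\le N$ and $\log(1/\eta_k)\le2/N$. The last term of (19) thus contributes at most $\mathbb E\tau/2$. Move it to the left and let $K\to\infty$.

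In (b), induction gives $Q_k\le\sqrt{k+2}$, and $\sum_{k<K}\log(1/\eta_k)\le c\sqrt K$. The claim follows from (19) and $K\,\mathbb P(\tau_\varepsilon\ge K)\le\mathbb E\tau$. □

**Remark 2.** Take $B_k=0$, $\Delta_{\max}=\infty$, and $\sigma_-$ comparable to $\sigma$, as for isotropic Gaussian errors. The leading term in (a) is then a constant times $LF\sigma^2/\varepsilon^4$. This is the order of the bound for tuned stochastic gradient descent in [9], although Algorithm 1 is not given $L$. The constant does not depend on $n$.

## 4 Failure of the other rules and sharpness

We first show that Theorem 1 is lost when the radius is taken away from the nonmonotone ratio.

**Theorem 2.** *Suppose that (H1)–(H4) hold, and that $G=\|\nabla f(x_0)\|$ satisfies $0<G\le\mu_1s_*/5$. Let Algorithm 1 use the monotone rule, with any weights and any $C_0$. Then*

$$\mathbb P\Big(\|\nabla f(x_k)\|\ge\frac G2\text{ for all }k\Big)\ge1-\frac{4(L+\kappa)\Delta_0}{(1-\gamma_1)G}.$$

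*The same holds for the hybrid rule if $s_k\ge s_*$ almost surely for all $k$.*

*Proof.* Put $R=G/(2(L+\kappa))$, and let $k^*$ be the first $k$ with $\sum_{j\le k}\Delta_j>R$. For $k<k^*$, both $x_k$ and $x_k+d_k$ lie within distance $R$ of $x_0$. On this ball $G/2\le\|\nabla f\|\le3G/2$.

If also $s_k\ge s_*$, then $r_k\ge0.7s_*$ and $\kappa\Delta_k\le0.1s_*$. By (7), $\mathrm{Pred}_k\ge s_*\Delta_k/2$. On the other hand, $\mathrm{Ared}_k\le3G\Delta_k/2\le0.3\mu_1s_*\Delta_k$. Thus $\rho_k<\mu_1$, and the monotone rule reduces the radius.

By (H4), $\mathbb P_k(s_k<s_*)\le(1-\gamma_1)/(2\gamma_2)$. Hence $\mathbb E_k\Delta_{k+1}\le\frac12(1+\gamma_1)\Delta_k$ for $k<k^*$, and so

$$\mathbb E\sum_{k\le k^*}\Delta_k\le\frac{2\Delta_0}{1-\gamma_1}.$$

The sum exceeds $R$ when $k^*<\infty$, so Markov's inequality gives the claim.

If always $s_k\ge s_*$, then $\rho_k<\mu_1$ for all $k<k^*$. The counter of the hybrid rule stays at zero, and the same argument applies. □

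The proof does not use the acceptance test. Under the assumptions of Theorem 2, a small radius does not recover with high probability, whereas in Theorem 1 it costs only a logarithmic term in $H_0$.

The remaining results concern the nonmonotone rule, with $B_k=0$ and $\Delta_{\max}=\infty$. We say that the method *stalls at level $\varepsilon$* if, on $f(x)=h^Tx$ with $\|h\|=\varepsilon$, the total length of its accepted steps is finite almost surely.

Stalling yields counterexamples within (H1). By (3), the radii are then bounded, and so the trial points are bounded almost surely. Replace $f$ by $\phi(h^Tx)$, where $\phi$ is smooth, convex and bounded below, $\phi''$ is bounded, and $\phi(t)=t$ for $t\ge-R$. With probability tending to one as $R\to\infty$, the run is unchanged and $\|\nabla f(x_k)\|=\varepsilon$ for every $k$.

**Theorem 3.** *Let $n=\nu\ge2$, and let the errors be independent and isotropic, with norm uniform on $[\sigma/2,\sigma]$. Suppose that $0<\varepsilon\le\mu_1\sigma/8$ and that $\eta_k\le1-1/N$ for all $k$, where*

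$$N\le\frac{\mu_1^2\sigma^2}{48\varepsilon^2}.$$

*Then the method stalls at level $\varepsilon$.*

*Proof.* Write $z=s\omega$. The iteration is successful exactly when $u+a\ge\mu r$. Since $|a|\le\varepsilon$ and $|r-s|\le\varepsilon$, success requires $u\ge\mu s-2\varepsilon\ge\mu\sigma/4$.

For the same reason, the events $S$ and $\{u\ge\mu s\}$ differ only when $|u-\mu s|\le2\varepsilon$. This has probability at most $8\varepsilon/(\mu\sigma)$. The variable $h^T\omega$ has mean zero and is independent of $s$, and (6) gives $|a-h^T\omega|\le4\varepsilon^2/\sigma$. Therefore

$$\mathbb E_k(a\mathbf 1_S)\le\frac{12\varepsilon^2}{\mu\sigma},\qquad \mathbb E_ke^{X_k}\le1+\frac{48\varepsilon^2}{\mu^2\sigma^2}\le1+\frac1N.$$

Since $Q_{k+1}\le N$, we have $\eta_kQ_k/Q_{k+1}=1-1/Q_{k+1}\le1-1/N$. Thus (4) gives $\mathbb EW_{k+1}\le(1-N^{-2})\,\mathbb EW_k$. An accepted step has length $W_k/u_k\le4W_k/(\mu\sigma)$, so the expected total length is finite. □

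Together with Corollary 1(a), this shows that under (H5) the accuracy guaranteed by a large memory $N$ has exact order $\sigma/\sqrt N$. Finally, we show that the condition on the dimension is needed.

**Theorem 4.** *Let $n=\nu\ge2$ and $2\mu_1(\nu-1)<1$. For every $\sigma>0$ there is an error process that satisfies (H4) with $p=1$ and $\sigma_-=\mu_1\gamma_1\sigma/(2\gamma_2)$ and has the following property. For all sufficiently small $\varepsilon/\sigma$, the method stalls at level $\varepsilon$ for every choice of $C_0$, $\Delta_0$ and the weights.*

*Proof.* Choose $m\in(\mu_1,\mu_2)$ with $2m(\nu-1)<1$. Put $u_-=\sigma_-$ and $u_+=\gamma_2u_-/\gamma_1=\mu_1\sigma/2$. Let $z_k$ be uniform on the sphere of radius

$$s_k=\begin{cases}\sigma,&u_k<u_-,\\ u_k/m,&u_-\le u_k\le u_+,\\ u_-,&u_k>u_+.\end{cases}$$

Then $\sigma_-\le s_k\le\sigma$. Put $\theta=\varepsilon/\sigma$. In this proof, constants may also depend on $m$ and $\nu$. For small $\theta$ the three cases behave as follows.

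**Case 1.** $u<u_-$. Here $u+a<\mu_1(\sigma-\varepsilon)\le\mu_1r$, so the step is rejected.

**Case 2.** $u_-\le u\le u_+$. Here $\hat\rho=m+O(\theta)\in(\mu_1,\mu_2)$. The step is accepted and the radius is unchanged. By (5), $\mathbb E_kX_k\le-c'\theta^2$ for some $c'>0$.

**Case 3.** $u>u_+$. Here $u+a\ge u+r-s>r$. The step is accepted and the radius is multiplied by $\gamma_2$. By (6), $\mathbb E_kX_k\le\mathbb E_ka/u\le c\theta^2$.

In Cases 2 and 3 we also have $|X_k|\le c\theta$.

Case 3 is rare. To see this, consider $P_k=\max\{0,\log(\gamma_2u_k/u_+)\}$. By (4), $P_{k+1}=0$ in Case 1, $P_{k+1}\le P_k+c\theta$ in Case 2, and $P_{k+1}\le P_k-\log\gamma_2+c\theta$ in Case 3. So at most $(P_0+c\theta j)/\log\gamma_2$ of the first $j$ accepted steps belong to Case 3. For small $\theta$, the sum of $\mathbb E_kX_k$ over these $j$ steps is therefore at most $-c'\theta^2j/2+cP_0$.

If only finitely many steps are accepted, there is nothing to prove. Otherwise, note that acceptance is determined before $z_k$ is drawn. The sums of $X_k-\mathbb E_kX_k$ over the first $j$ accepted steps thus form a martingale with bounded increments, and they are $o(j)$ almost surely. By (4), the credit at the $j$th accepted step decays exponentially in $j$. That step has length at most $W_k/u_-$, so the total length is finite. □

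## 5 Conclusion

With exact function values and isotropic gradient noise, the ratio that drives the radius determines the attainable accuracy. The monotone and hybrid rules of [2] can stop at a fixed fraction of the noise level. The classical nonmonotone rule ties the radius to the accumulated credit. Under (H1)–(H5) and with a positive initial credit, it reaches gradients of order $\sigma/\sqrt N$ with memory $N$, and arbitrarily small gradients with the growing memory of Corollary 1(b). This order of accuracy is sharp, and so is the threshold $2\mu_1(\nu-1)=1$.

We have not treated equality in this threshold, general anisotropic errors, noisy function values, or the max-type reference of [11]. We also do not claim that the iteration bound $O(\varepsilon^{-4})$ is optimal when exact function values are available.
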